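\documentclass[12pt,a4paper]{article}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\usepackage{amssymb,amsmath,cite}

\newcommand\sat{\mathop{\rm sat}\nolimits}
\newcommand\re{\mathop{\rm Re}\nolimits}

\begin{document}
\begin{center}\bfseries\Large
When Does Global Stability of a PWM Buck Converter Survive the Diode?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}

{\em Global stability of a PWM buck converter is usually proved for a
model in which the inductor current may reverse. We ask when the
conclusion carries over to a converter with an ideal one-way switch
and diode, for every stable linear voltage controller, every
switching period and every continuous conduction operating mode. For
a damped passive minimum phase power stage this happens if and only
if the input admittance has a nonnegative impulse response. For the
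basic stage the condition is $L\ge 4R^2C_0$. At a sufficiently high
quality factor even Churilov's LMI criterion can hold for a converter
that oscillates. Extra linear constraints make the criterion valid
for the basic stage with a diode.
}

\end{abstract}

\section{Introduction}

A buck converter lowers a DC voltage by chopping it with a switch and
smoothing the pulses with a filter. While the switch is open, the
inductor current flows through a diode. If the current falls to zero,
the diode blocks and the circuit changes its structure. Operation
without blocking is called continuous conduction mode (CCM). In a
steady state with small ripple it takes place for $L>(1-D)RT/2$,
where $L$ is the inductance, $R$ the load, $D$ the duty ratio and $T$
the switching period \cite{Eri99}. So any inductance is large enough
if the switching is fast.

Churilov \cite{Chu06} used Gelig's averaging method \cite{GC98} to
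obtain a linear matrix inequality (LMI) that guarantees global
stability of the operating mode under pulse width modulation (PWM).
Other global LMI tests are given in \cite{AJKM07}, and large-signal
conditions for current mode control in \cite{CA22}. It is remarked in
\cite{Chu06} that the model presupposes CCM, and hence a sufficiently
large inductance. But a global statement covers large transients,
about which the steady state bound says nothing. How large must the
inductance be for global stability of the CCM model to imply global
stability of the converter?

Blocking itself has been studied extensively. Complementarity models
describe it exactly \cite{CHSS03,VICF09}. Local stability and
bifurcations of modes with blocking are treated in
\cite{Tse03,Fan12a}, and their coexistence with CCM solutions under
current mode control in \cite{Fan12b}. We know of no earlier answer
to the above question.

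We give a necessary and sufficient condition under which the
implication holds for all stable linear voltage controllers. For the
basic stage with capacitance $C_0$ it is $L\ge4R^2C_0$. The period
$T$ does not enter. For any smaller inductance there is a second
order controller such that, at all high switching frequencies, the
CCM model is globally stable, while the converter can swing forever
over almost the whole range from zero to the input voltage. The
reason is that blocking acts as a turn-off delay which does not
shrink with $T$. We also show that the LMI of \cite{Chu06} does not
exclude oscillations caused by the diode, and we add constraints
under which it does.

\section{Preliminaries}

\subsection{Power Stage}

We take the switch and the diode to be ideal, each conducting in one
direction only. In complementarity form the power stage is
\begin{gather}
\dot x_p=A_px_p+B_p(f+\lambda),\qquad U=C_px_p,\qquad i=E_px_p,
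\label{stage}\\
i\ge0,\qquad \lambda\ge0,\qquad i\lambda=0. \label{diode}
\end{gather}
Here $f$ is the switching signal, $U$ is the output voltage and $i$
is the current of the input inductor. If $V_s$ is the input voltage,
then $V_s\lambda$ is the extra voltage that appears at the filter
input during blocking. We write $\varphi=f+\lambda$ and
$$
P(s)=C_p(sI-A_p)^{-1}B_p,\qquad g(t)=E_pe^{A_pt}B_p .
$$
Up to the factor $V_s$, the function $g$ is the impulse response of
the input admittance.

The following assumptions are made throughout. The matrix $A_p$ is
Hurwitz, $P(s)$ has no zeros with $\re s\ge0$, and
\begin{equation}\label{pass}
GA_p+A_p^\top G\preceq-2\alpha\,C_p^\top C_p,\qquad GB_p=E_p^\top
\end{equation}
for some $G\succ0$ and $\alpha>0$. Condition (\ref{pass}) says that
the filter is passive and the load dissipates. LC ladders with a
resistive load are covered, with or without series resistances.

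The \emph{basic stage} is
\begin{equation}\label{basic}
L\,\frac{di}{dt}=V_s(f+\lambda)-U,\qquad
C_0\,\frac{dU}{dt}=i-\frac UR ,
\end{equation}
with $G={\rm diag}(L,C_0)/V_s$. If time, voltage and current are
measured in the units $\sqrt{LC_0}$, $V_s$ and $V_s\sqrt{C_0/L}$, it
becomes
\begin{equation}\label{unit}
\frac{di}{dt}=f+\lambda-U,\qquad \frac{dU}{dt}=i-\delta U,\qquad
\delta=\frac1R\sqrt{\frac L{C_0}} .
\end{equation}
The number $1/\delta$ is the quality factor.

\subsection{Pulse-Width Modulation}

The modulator is the latched one of \cite{Chu06}. On the period
$[nT,nT+T)$ we have $f=1$ before the instant $nT+\tau_n$ and $f=0$
from that instant on. The duration $\tau_n$ is the least
$\tau\in[0,T]$ with
$$
\sigma(nT+\tau)\le\sigma_1+\sigma_*\tau/T,
$$
and $\tau_n=T$ if there is none. The ramp parameters $\sigma_1$ and
$\sigma_*>0$ are arbitrary and fixed. Let $\sat$ be the projection of
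the real line onto $[0,1]$. In all cases
\begin{equation}\label{duty}
\frac{\tau_n}T=\sat\frac{\sigma(nT+\tau_n)-\sigma_1}{\sigma_*}.
\end{equation}

\subsection{Control Loop}

A \emph{controller} is a system
$$
\dot x_c=A_cx_c+B_cU,\qquad \sigma=\psi-C_cx_c-D_cU
$$
with a Hurwitz matrix $A_c$ and a constant $\psi$. Static controllers
are included. Let $K(s)=C_c(sI-A_c)^{-1}B_c+D_c$. With $x=(x_p,x_c)$
the closed loop takes the form
\begin{equation}\label{loop}
\dot x=Ax+B(f+\lambda),\qquad \sigma=Cx+\psi ,
\end{equation}
and the loop transfer function is $W=KP=-C(sI-A)^{-1}B$. The point
$x=0$ is the rest state of the converter with the switch held open.

The \emph{diode model} consists of (\ref{loop}), (\ref{diode}) and the
modulator. In the \emph{CCM model}, (\ref{diode}) is replaced by
$\lambda\equiv0$. This is the model of \cite{Chu06}.

\section{Operating Modes}

By an \emph{operating mode} we mean a $T$-periodic solution $x^0(t)$
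of the CCM model with a pulse duration $\tau^0\in(0,T)$ and with
$i^0(t)>0$ for all $t$. It solves both models. It is \emph{globally
stable} in a model if it is Lyapunov stable there and
$x(t)-x^0(t)\to0$ for every solution of that model.

The two models agree near an operating mode, so Lyapunov stability
passes from one to the other. In the following case attraction passes
as well.

\begin{theorem}\label{T1}
Let $g(t)\ge0$ for all $t\ge0$, and let $\psi>\sigma_1$. Then every
solution of the diode model satisfies $\liminf_{t\to\infty}i(t)>0$.
In particular, it solves the CCM model from some time on.
\end{theorem}

\section{Stability Conditions}

Let us call the CCM model \emph{faithful} for a given power stage if,
for every controller and every $T>0$, an operating mode that is
globally stable in the CCM model is also globally stable in the diode
model. The next two theorems are our main result.

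\begin{theorem}\label{T2}
The CCM model is faithful if and only if $g(t)\ge0$ for all $t\ge0$.

If $g$ takes a negative value, then for every sufficiently small
$D>0$ there is a controller with the following properties for all
sufficiently small $T$.

{\rm(a)} The CCM model has a globally stable operating mode, and
$\tau^0/T\to D$ as $T\to0$.

{\rm(b)} Every solution of the diode model that starts at or near
$x=0$ has infinitely many periods with $\tau_n=0$ and infinitely many
with $\tau_n=T$.
\end{theorem}

\begin{theorem}\label{T3}
For the basic stage the CCM model is faithful if and only if
\begin{equation}\label{crit}
L\ge4R^2C_0 .
\end{equation}
If (\ref{crit}) fails, then for every $D\in(0,1)$ and $\theta>0$
there is a controller with
\begin{equation}\label{biquad}
K(s)=k\,\frac{LC_0s^2+(L/R)s+1}{(s+\beta)^2},\qquad k,\beta>0,
\end{equation}
such that for all sufficiently small $T$ properties {\rm(a)} and
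{\rm(b)} hold, and the solutions in {\rm(b)} satisfy
\begin{equation}\label{rail}
\liminf_{t\to\infty}U(t)\le\theta V_s,\qquad
\limsup_{t\to\infty}U(t)\ge(1-\theta)V_s .
\end{equation}
\end{theorem}

The loops that we build for these theorems have a small phase margin,
so one may hope that the LMI of \cite{Chu06} rules the effect out.
Let us recall it for the basic stage, where $CB=0$. Let
$|\dot\sigma^0(t)|\le L_1$ along an operating mode, and put
$$
F(y,u,v)=-vCy+(\sigma_*-TL_1-\varepsilon-\nu)v^2+\frac{3\nu}{T^2}u^2
-\frac{T^2}{\pi^2\varepsilon}(CAy+CABu)^2 .
$$
After a Schur complement is taken, the LMI asks for $H\succ0$ and
$\varepsilon,\nu>0$ such that
\begin{equation}\label{lmi}
2y^\top H(Ay+Bv+ABu)<F(y,u,v)\qquad\mbox{for all }(y,u,v)\ne0 .
\end{equation}
By Theorem~4.1 of \cite{Chu06}, the mode is then globally stable in
the CCM model.

\begin{theorem}\label{T4}
Consider a basic stage with a sufficiently large quality factor.
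There is a third order controller such that, for all sufficiently
small $T$, the converter has an operating mode for which (\ref{lmi})
is feasible and which is not globally stable in the diode model. For
any given $\theta>0$ one can also achieve
$\re W(j\omega)\ge-\theta\sigma_*$ for all real $\omega$.
\end{theorem}

Thus even a loop that is nearly positive real can oscillate. To
repair the criterion, define
$$
J(t)=i^0(t)-\frac{V_s}L\Bigl(\min\{t,\tau^0\}-\frac{t\tau^0}T\Bigr),
\qquad0\le t\le T .
$$
When the voltage ripple is small, $J$ is close to the least value of
$i^0$.

\begin{theorem}\label{T5}
Consider the basic stage with any controller, and an operating mode.
Suppose that (\ref{lmi}) has a solution such that, for some
$h_1,h_2\ge0$,
\begin{equation}\label{extra}
B^\top Hx=h_1i-h_2U\quad\mbox{for all }x,\qquad
h_1J(t)>h_2U^0(t)\quad\mbox{on }[0,T].
\end{equation}
Then the mode is globally stable in the diode model.
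\end{theorem}

Conditions (\ref{extra}) are linear in $H,h_1,h_2$. The second one
follows from the single inequality $h_1\min J>h_2\max U^0$.

\section{Numerical Example}

Take the converter of \cite{Chu06}: $R=22\,\Omega$, $C_0=47\,\mu F$,
$L=20\,mH$, $T=400\,\mu s$, $V_s=20\,V$, $\sigma=13.5\,V-U$,
$\sigma_1=4\,V$, $\sigma_*=18\,V$. Its duty ratio is close to $1/4$.
Steady state CCM needs only about $3.3\,mH$, whereas (\ref{crit})
needs $91\,mH$. So the CCM model is not faithful for this stage, and
global stability with the diode has to be checked separately. We
apply Theorem~\ref{T5}.

In the units of (\ref{unit}) we have $\delta\approx0.937656$,
$T\approx0.412568$ and $\sigma_*=0.9$. The $n$th harmonic of a pulse
train with duty ratio $D$ has amplitude $2|\sin\pi nD|/(\pi n)$, and
the gain of the filter at this harmonic is less than $1/(230n^2)$.
Hence $|U^0-D|<0.0034$. The switching condition
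$U^0(\tau^0)+0.9D=0.475$ has a root, and $|D-0.25|<0.002$. Moreover,
$$
T|\dot\sigma^0|\le\frac4{230}\sum_{n\ge1}\frac{|\sin\pi nD|}{n^2}<0.024 .
$$
So the ramp is not met before $\tau^0$, and we may take $TL_1=0.024$.
The function $J$ has mean $\delta D-D(1-D)T/2$ and derivative
$D-U^0$. This gives $i^0\ge J>0.19$, while $U^0<0.256$.

Choose
$$
H=\begin{bmatrix}0.4&-0.197\\-0.197&0.826\end{bmatrix},\qquad
\varepsilon=0.15,\qquad\nu=0.14 .
$$
Then (\ref{extra}) holds with $h_1=0.4$, $h_2=0.197$. In the
variables $(u,\,v,\,y_1-\delta y_2+u,\,y_2)$ the right side of
(\ref{lmi}) minus the left side has, to five decimals, the matrix
$$
\begin{bmatrix}
2.46750&0.4&-0.197&-0.4\\
0.4&0.586&-0.4&0.32194\\
-0.197&-0.4&0.27903&-0.24128\\
-0.4&0.32194&-0.24128&0.35612
\end{bmatrix}.
$$
Its Gaussian pivots exceed $2.4$, $0.52$, $0.003$ and $0.004$, so it
is positive definite. Thus this converter remains globally stable
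with the diode.

\section{Proofs of the Theorems}

Replacing $\sigma$ by $(\sigma-\sigma_1)/\sigma_*$, we assume that
$\sigma_1=0$ and $\sigma_*=1$. The basic stage is taken in the form
(\ref{unit}). For states of the stage we use the norm
$\|x_p\|=(x_p^\top Gx_p)^{1/2}$. The letter $c$ stands for positive
constants.

\medskip
\textbf{Two Auxiliary Lemmas.}
The first lemma is of a standard type for monotone systems (compare
\cite{LW08}). The second is a standard averaging argument (compare
\cite{KBBL90}).

\begin{lemma}\label{L1}
For every measurable input $f$ with values in $[0,1]$ and every
initial state with $i\ge0$, system (\ref{stage}), (\ref{diode}) has a
unique solution, and $0\le\lambda\le c\|x_p\|$. Moreover:

{\rm(i)} The difference $e$ of two solutions with inputs $f_1,f_2$
satisfies
$$
\|e(t)\|\le\|e(0)\|+\|B_p\|\int_0^t|f_1-f_2|\,ds .
$$

{\rm(ii)} A uniformly bounded sequence of solutions has a subsequence
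along which $x_p$ converges locally uniformly and $f,\lambda$
converge weak$^*$. The limit is a solution.

{\rm(iii)} For all $r,\eta>0$ there is $t_*$ such that any two
solutions with the same input that stay in the ball of radius $r$
satisfy $\|e(t)\|\le\eta$ for $t\ge t_*$.

{\rm(iv)} $\|x_p(t)\|\le ce^{-\gamma t}\|x_p(0)\|+c\sup f$ for some
$\gamma>0$.
\end{lemma}

\textbf{Proof of Lemma~\ref{L1}:}
In the inner product given by $G$, the map $-A_p$ is monotone and
$B_p$ is an inner normal of the half-space $i\ge0$. So (\ref{stage}),
(\ref{diode}) is an evolution equation with a maximal monotone
operator. In finite dimension such an equation has a unique
absolutely continuous solution for each locally integrable input
\cite[Ch.~III]{Bre73}. Almost everywhere on the set $\{i=0\}$ the
derivative of $i$ vanishes, so there
\begin{equation}\label{lam}
\lambda=-f-E_pA_px_p/(E_pB_p),\qquad E_pB_p=\|B_p\|^2>0 .
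\end{equation}
This bounds $\lambda$. Since $(i_1-i_2)(\lambda_1-\lambda_2)\le0$,
(\ref{pass}) gives
\begin{equation}\label{incr}
\frac12\frac d{dt}\|e\|^2\le-\alpha(C_pe)^2+\|e\|\,\|B_p\|\,|f_1-f_2|,
\end{equation}
and (i) follows. Claim (ii) follows from the Arzel\`a--Ascoli
theorem. The relation $i\lambda=0$ passes to the limit because $i$
converges locally uniformly.

Suppose that (iii) fails. As $\|e\|$ does not increase, there are
pairs of solutions with $\|e\|\ge\eta$ on $[0,n^2]$, $n=1,2,\ldots$.
By (\ref{incr}), $\int(C_pe)^2\le c/n$ over some subinterval of
length $n$. Center these subintervals at zero and pass to a limit. We
get bounded functions $e,\tilde\lambda$ on the whole line with
$$
\dot e=A_pe+B_p\tilde\lambda,\qquad C_pe=0,\qquad\|e\|\ge\eta .
$$
Then $N(d/dt)\tilde\lambda=0$ in the sense of distributions, where
$N(s)=P(s)\det(sI-A_p)$. This polynomial has no imaginary roots, so
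$\tilde\lambda=0$. Since $A_p$ is Hurwitz, $e=0$, a contradiction.

For $f=0$ the system is positively homogeneous. By (i) and (iii),
applied with the zero solution, the norm is at least halved in some
fixed time $t_*$. For a general input (i) then gives
$\|x_p(t+t_*)\|\le\frac12\|x_p(t)\|+t_*\|B_p\|\sup f$. This proves
(iv).

\begin{lemma}\label{L2}
Let $0<D<1$, $\psi=D+W(0)D$, and
\begin{equation}\label{popov}
\inf_\omega\re\,[1+(1+jq\omega)W(j\omega)]>0
\end{equation}
for some $q\ge0$. Then for all sufficiently small $T$ the CCM model
has a globally stable operating mode. For this mode
$x^0=\bar x+O(T)$, where $\bar x=-A^{-1}BD$, and both $\sigma^0$ and
$\tau^0/T$ equal $D+O(T)$.
\end{lemma}

\textbf{Proof of Lemma~\ref{L2}:}
Popov's criterion \cite{YLG04} states that, for a Hurwitz $A$,
(\ref{popov}) implies global asymptotic stability of
$\dot y=Ay+B\Phi(Cy)$ for every Lipschitz $\Phi$ with
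$0\le s\Phi(s)\le s^2$. No minimality is needed, since the strict
Kalman--Yakubovich--Popov (KYP) lemma needs none \cite{Ran96}. Take
$\Phi(s)=\sat(D+s)-D$, and then $\Phi(s)=s$. We see that $\bar x$ is
globally asymptotically stable for
\begin{equation}\label{aver}
\dot x=Ax+B\sat(Cx+\psi),
\end{equation}
and that $A+BC$ is Hurwitz.

Let $S$ be the map $x(0)\mapsto x(T)$. For $x$ near $\bar x$ and
small $T$, the ratio $\tau_0/T$ is the unique root $d\in[0,1]$ of
$$
d=\psi+Ce^{AdT}x+\int_0^{dT}Ce^{As}B\,ds ,
$$
and it is smooth in $(x,T)$ up to $T=0$. Hence
$$
S(x)=x+T(A+BC)(x-\bar x)+O(T^2)
$$
in the $C^1$ norm. Take a quadratic Lyapunov norm for $A+BC$ and a
small ball about $\bar x$, independent of $T$. For small $T$ the map
$S$ sends this ball into itself and has Lipschitz constant at most
$1-cT$ there. Its fixed point is $\bar x+O(T)$, and it gives an
asymptotically stable $T$-periodic solution. The current of this
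solution is positive for small $T$, because (\ref{pass}) implies
$-E_pA_p^{-1}B_p\ge\alpha P(0)^2>0$.

Since $A$ is Hurwitz, every solution eventually stays in a compact
set that does not depend on $T$. On this set, by (\ref{duty}), $S$
differs from the Euler step for (\ref{aver}) by $O(T^2)$. Solutions
of (\ref{aver}) go from this set into the concentric ball of half the
radius in a fixed time. By Gronwall's inequality, for small $T$ every
orbit of $S$ enters the ball. The lemma is proved.

\medskip
\textbf{Proof of Theorem~\ref{T1}:}
A solution is bounded by Lemma~\ref{L1}(iv). We claim that
$\int_{t-t_*}^tf\ge\eta$ for some $t_*,\eta>0$ and all $t\ge t_*$.
If this integral is less than $\eta$, comparison with the input $f=0$
gives
$$
\|x_p(t-t_*+s)\|\le ce^{-\gamma s}+\|B_p\|\eta,\qquad0\le s\le t_* .
$$
As $A_c$ is Hurwitz, for large $t_*$ and small $\eta$ we obtain
$\sigma\ge\psi/2$ on $[t-2T,t]$. By (\ref{duty}) this interval
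contains a pulse of duration at least $T\sat(\psi/2)$. That is
impossible if $\eta<T\sat(\psi/2)$, which proves the claim.

Since $g\ge0$ and $\lambda\ge0$,
$$
i(t)\ge E_pe^{A_pt}x_p(0)+\int_0^{t_*}g(s)f(t-s)\,ds .
$$
The function $g$ is analytic and $g(0)>0$. So for some $g_0>0$ the
set $\{s\in[0,t_*]:g(s)<g_0\}$ has measure less than $\eta/2$. Thus
$\liminf i\ge g_0\eta/2$.

\medskip
\textbf{Proof of Theorems~\ref{T2} and~\ref{T3}:}
Let $g\ge0$, and let an operating mode be globally stable in the CCM
model. Then $\psi>0$, since otherwise $x\equiv0$ would be a solution.
Theorem~\ref{T1} now shows that the mode is globally stable in the
diode model.

For the basic stage $\ddot g+\delta\dot g+g=0$, $g(0)=1$,
$\dot g(0)=0$. So $g\ge0$ exactly when $\delta\ge2$, which is
(\ref{crit}).

It remains to construct the controllers, since by (\ref{duty})
property (b) excludes convergence to a mode with $0<\sigma^0<1$. It
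is classical that a lag makes a relay loop with a double integrator
oscillate \cite{Tsy84}. We show that the diode supplies such a lag.
Consider the \emph{relay system} formed by (\ref{stage}),
(\ref{diode}) and
\begin{equation}\label{relay}
\ddot z=D-f-\lambda,\qquad f=1\ \mbox{ where }z>0,\qquad
f=0\ \mbox{ where }z<0 .
\end{equation}
Put
$$
\rho=\bigl(\dot z^2+2(1-D)z_++2Dz_-\bigr)^{1/2},\qquad
z_\pm=\max\{\pm z,0\}.
$$
Fix $r$ so that $\|x_p(0)\|\le1$ implies $\|x_p(t)\|\le r$ for all
inputs. Call $\rho_0>0$ a \emph{barrier} if the relay system has no
solution on $(-\infty,0]$ with $\|x_p(t)\|\le r$ and
$\rho(t)\ge\rho(0)=\rho_0$.

\begin{lemma}\label{L3}
If $g$ takes a negative value, then a barrier exists for every
sufficiently small $D>0$. For the basic stage with $\delta<2$ and any
$D\in(0,1)$, every sufficiently large $\rho_0$ is a barrier.
\end{lemma}

\textbf{Proof of Lemma~\ref{L3}:}
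For the solution of the stage with $f=0$ and $x_p(0)=\xi$ put
$M(\xi)=\int_0^\infty\lambda\,dt$. The function $M$ is positively
homogeneous of degree one. It is continuous by Lemma~\ref{L1}(i),
(iv) and the identity
$$
B_pM(\xi)=-\xi-A_p\int_0^\infty x_p\,dt .
$$
If $M(B_p)=0$, then the current of the solution from $B_p$ equals
$g$, and so $g\ge0$. Hence $m=M(B_p)>0$ under our hypothesis.

Suppose that $\rho_0$ is not a barrier, and take a corresponding
solution. At the zeros of $z$ the speed $|\dot z|=\rho$ is at least
$\rho_0$, so the zeros are simple. Almost everywhere
\begin{equation}\label{energy}
\rho\dot\rho=-\lambda\dot z .
\end{equation}
The function $z$ cannot be positive on a half-line, because there
$\ddot z\le D-1$. Nor can it be negative on a half-line, because
there Lemma~\ref{L1}(iv) would give $x_p=0$ and $\ddot z=D$. So
on-intervals ($z>0$) and off-intervals ($z<0$) alternate all the way
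back to $-\infty$. On each interval we count time from its start. For
a complete interval of length $\ell$, multiplying (\ref{relay}) by
$2t/\ell-1$ and integrating gives
\begin{equation}\label{jump}
\dot z(\ell)+\dot z(0)=\int_0^\ell(1-2t/\ell)\,\lambda\,dt .
\end{equation}

Consider an off-interval with initial speed $p$, final speed $p^+$
and initial stage state $\xi$. On it $\|x_p\|$ and $\lambda$ are at
most $ce^{-\gamma t}$. Also $\dot z\le-p+Dt$, so
$\ell\ge p/D\ge\rho_0/D$. By (\ref{energy}), $\rho$ does not decrease
before the time $p/D$, and $\dot\rho\ge-\lambda$ afterwards. Together
with (\ref{jump}) this gives
\begin{equation}\label{off}
|p^+-p-M(\xi)|\le\Delta,\qquad\|x_p(\ell)\|\le\Delta,\qquad
\rho(t)\ge p-\Delta .
\end{equation}
Here $\Delta=cD/\rho_0$, and $c$ depends only on the stage. The last
bound also holds if the interval is cut short by the end of the
solution.

\emph{A general stage.} Choose $\ell_0>0$ with the following
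properties for the input $f=1$. If $\|x_p(0)\|\le\ell_0^2$, then
$\lambda=0$ on $[0,\ell_0]$. If $0<\ell\le\ell_0$ and
$\|x_p(0)\|\le\ell^2$, then $M(x_p(\ell))\ge m\ell/2$. For small
$\ell_0$ the first property follows from (\ref{lam}), and the second
from $x_p(\ell)/\ell=B_p+O(\ell)$. Set $p_1=\ell_0/4$ and
$\rho_0=p_1/4$. Let $D\le1/2$ be so small that
$$
\Delta<\min\{\rho_0,\ \rho_0^2,\ m\rho_0/2\}.
$$
Consider an on-interval with initial speed $p$. By (\ref{off}) it
starts with $\|x_p\|\le\rho_0^2$. So on this interval
$z=pt-(1-D)t^2/2$ and $\rho=p$ as long as $t\le\ell_0$.

If $p\le p_1$, the length of the interval is
$2p/(1-D)\in[2\rho_0,\ell_0]$. It ends with speed $p$ and with
$M(x_p)\ge m\rho_0$. By (\ref{off}) the next on-interval starts with
speed at least $p+m\rho_0/2$.

If $p>p_1$, then at the time $p_1/(1-D)\le\ell_0$ we have $\dot z>0$
and $2(1-D)z\ge p_1^2$. So $\rho\ge p_1$ while $z$ grows. After that
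the concave function $z$ decreases, and $\rho$ does not decrease by
(\ref{energy}). Hence $\rho\ge p_1$ on the whole interval, and the
next on-interval starts with speed at least $p_1-\Delta$.

Therefore, if an on-interval starts with speed below $p_1-\Delta$,
the preceding one starts with a speed smaller by at least
$m\rho_0/2$. Repeating this leads to a negative speed. So all
on-intervals start with speed at least $p_1-\Delta$, and
$\rho\ge p_1-2\Delta>\rho_0$ along the whole solution. This
contradicts the final value $\rho_0$.

\emph{The basic stage.} For $f=1$ the stage has the equilibrium
$\xi_1=(\delta,1)$. Let $(i_1,U_1)$ solve (\ref{unit}) from $\xi_1$
with $f=\lambda=0$, without the constraint (\ref{diode}). The sum
$i_1^2+U_1^2$ does not increase. As $\delta<2$, the function $i_1$
has a first zero $t_0$. On $[0,t_0]$ we have $U_1>0$, and $i_1$
decreases. In the diode model the current stays at zero after $t_0$,
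and $\lambda=U$ decays at the rate $\delta$. So
$$
M(\xi_1)=U_1(t_0)/\delta>0 .
$$

Now let $M_1$ be the integral of $\lambda$ along the step response,
that is, the solution with $f=1$ and $x_p(0)=0$. This solution equals
$\xi_1-(i_1,U_1)$ until $i_1$ returns to the value $\delta$. If that
never happens, $M_1=0$. Otherwise it happens after $t_0$, with
$U_1=-b\le0$ and $b^2+\delta^2\le U_1(t_0)^2$. Then the current stays
at zero, with $\lambda=U-1$, while $U$ decays from $1+b$ to $1$. From
the state $(0,1)$ the unconstrained solution remains within distance
$\delta$ of $\xi_1$, so there is no further blocking. Thus
$M_1=(b-\ln(1+b))/\delta$. In both cases the step response tends to
$\xi_1$, and
$$
M_1<M(\xi_1).
$$

Fix $D$ and let $\rho_0\to\infty$, so that $\Delta\to0$. The
following estimates are uniform over solutions and complete
intervals. An on-interval has length at least $\rho_0/c$, because
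$\ddot z$ is bounded. By (\ref{off}) and Lemma~\ref{L1}(i), on this
interval $x_p$ is within $\Delta$ of the step response. So $\lambda$
vanishes after a fixed time, and the final state is $\xi_1+o(1)$.
Integrating the first equation (\ref{unit}) up to that fixed time
gives $\int\lambda=M_1+o(1)$. By (\ref{jump}) the speed drops by
$M_1+o(1)$ over the on-interval. By (\ref{off}) it grows by
$M(\xi_1)+o(1)$ over the next off-interval. So for large $\rho_0$
each cycle adds at least $(M(\xi_1)-M_1)/2$ to the speed. This is
impossible for infinitely many past cycles, and Lemma~\ref{L3} is
proved.

\medskip
We return to the theorems. Fix $D$ and a barrier $\rho_0$. For a
solution of the stage with $\|x_p(0)\|\le1$, put $\varphi=0$ for
$t<0$ and define
$$
z(t)=\int_0^\infty se^{-\beta s}\bigl(D-\varphi(t-s)\bigr)\,ds,
\qquad\beta>0 .
$$
Then $\ddot z+2\beta\dot z+\beta^2z=D-\varphi$, $z(0)=D/\beta^2$ and
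$\dot z(0)=0$. We have $|D-\varphi|\le c_0$, where $c_0\ge1$ depends
only on the stage. It follows that
\begin{equation}\label{zb}
\beta^2|z|\le c_0,\qquad\beta|\dot z|\le c_0,\qquad
|\ddot z|\le4c_0,\qquad|\dot\rho|\le5c_0 .
\end{equation}
Suppose that for $t\ge0$ the input obeys the rule
\begin{equation}\label{rule}
f=1\ \mbox{ where }z>\eta,\qquad f=0\ \mbox{ where }z<-\eta .
\end{equation}

\emph{Step 1.} For sufficiently small $\beta$ and $\eta$, every such
solution has $\rho(t)>\rho_0$ for all $t\ge0$. Indeed, otherwise take
$\beta,\eta\to0$ and the first times at which $\rho=\rho_0$. These
times tend to infinity, because $\rho(0)=\sqrt2D/\beta$ and
$|\dot\rho|\le5c_0$. Shift them to zero. By (\ref{zb}) the shifted
functions $z,\dot z,\ddot z$ are uniformly bounded on compact
intervals. By Lemma~\ref{L1}(ii) a subsequence tends to a solution of
the relay system on $(-\infty,0]$ with $\rho\ge\rho(0)=\rho_0$. But
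$\rho_0$ is a barrier.

\emph{Step 2.} Fix such $\beta$ and $\eta$, and put
$s_0=\rho_0/(16c_0)$. We may decrease $\eta$, so let
$\eta<s_0\rho_0/8$. If $z<-\eta$ from some time on, then
$\varphi\to0$ and $z\to D/\beta^2>0$. If $z>\eta$ from some time on,
then $\varphi\ge1$ and $\limsup z<0$. Both are absurd, so
$|z(t)|\le\eta$ at arbitrarily late times $t$. At such a time
$|\dot z|\ge\rho_0/2$. By (\ref{zb}), for $s_0\le|s|\le2s_0$ the
increment $z(t+s)-z(t)$ has the sign of $s\dot z(t)$ and modulus at
least $s_0\rho_0/4>2\eta$. Hence there are arbitrarily late intervals
of length $s_0$ with $f\equiv1$, and others with $f\equiv0$.

For the basic stage $\rho_0$, and with it $s_0$, can be as large as
we wish. Then (\ref{rail}) follows from Lemma~\ref{L1}(iii), by
comparison with the equilibria $0$ and $\xi_1$.

\emph{Step 3.} Define a controller by $K=W/P$, where
$$
W(s)=\frac k{(s+\beta)^2(1+\mu s)^l},\qquad k=\frac6\eta,\qquad
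\psi=D+W(0)D .
$$
Here $l\ge0$ is the least integer for which $K$ is proper. The poles
of $K$ lie in the open left half-plane. For the basic stage $l=0$,
and $K$ has the form (\ref{biquad}). Choose $\mu>0$ with
$kl\mu<\beta$ and $c_0l\mu/\beta\le\eta/4$. On the imaginary axis
$(1+s/\beta)W(s)$ differs from the positive real function
$k/(\beta(s+\beta))$ by at most $kl\mu/\beta<1$. So Lemma~\ref{L2}
applies with $q=1/\beta$ and gives (a).

In the diode model
$$
\sigma(t)=D+kz_\mu(t)+Ce^{At}x(0),
$$
where $z_\mu$ is $z$ passed through the filter $(1+\mu s)^{-l}$. This
filter is a convolution with a probability measure on $[0,\infty)$ of
mean $l\mu$, so $|z_\mu-z|\le c_0l\mu/\beta$. Let $x(0)$ be so small
that $\|x_p(0)\|\le1$ and $|Ce^{At}x(0)|\le1$ for $t\ge0$. Let
$c_0T/\beta\le\eta/4$. For $t,t'$ in the same closed period we get
$$
|\sigma(t')-kz(t)|\le2+k\eta/2=5 .
$$
If $z(t)>\eta$, then $\sigma>1$ on the whole period. If $z(t)<-\eta$,
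then $\sigma<0$ on it. So the modulator obeys (\ref{rule}). For
$T<s_0/2$, Step~2 gives (b). Both theorems are proved.

\medskip
\textbf{Proof of Theorem~\ref{T4}:}
The construction is suggested by harmonic balance. It rests on the
fact that the diode can shift the first harmonic of the filter input
by more than a right angle.

\begin{lemma}\label{L4}
For sufficiently small $\delta$, the basic stage with the input
$f=(1+\cos(t/2))/2$ has a $4\pi$-periodic solution on which the mean
of $\varphi(t)\cos(t/2)$ is negative.
\end{lemma}

\textbf{Proof of Lemma~\ref{L4}:}
By Lemma~\ref{L1}(iii), (iv), the values $x_p(4\pi n)$ of any
solution form a Cauchy sequence. Its limit gives a periodic solution.
Below, $\delta\to0$ and integrals without limits are over
$[-2\pi,2\pi]$.

Let $\bar U$ be the mean of $U$. From (\ref{unit}) we get $U\ge0$,
$\bar U\ge1/2$, $\int i=4\pi\delta\bar U$ and
$|U-\bar U|\le4\pi\delta\bar U$. At a maximum of $i$ we have
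$U=f\le1$. Hence $\bar U\le2$ for small $\delta$, and with
$b=1-\bar U$
$$
f-U=b-\sin^2(t/4)+O(\delta).
$$
Since $di/dt\ge f-U$, $i\ge0$ and $\int i\to0$, we have
$\limsup b\le0$. In particular $\bar U>1/2$, so
$\lambda\not\equiv0$ and $i$ vanishes somewhere. Therefore
$$
\delta/2\le\max i\le\int(f-U)_+\le c\,(b_++\delta)^{3/2}.
$$
Thus $b>0$, $b\to0$, $\delta=o(b)$ and $\max i\to0$.

Put $t=4\sqrt b\,s$. Then $f-U=b(1-s^2+o(1))$ uniformly for
$|s|\le3$. Also $f-U<0$ for $8\sqrt b\le|t|\le2\pi$, and
$f-U\le-1/4$ for $\pi\le|t|\le2\pi$. So $i$ vanishes at $t=-\pi$ and
stays at zero until $s=-2$. From then on
$$
i(t)=\max_{-8\sqrt b\le t'\le t}\ \int_{t'}^t(f-U).
$$
This formula shows that $i=0$ at $s=3$, and hence on the rest of the
period outside $-2\le s\le3$. It also shows that $i/(4b^{3/2})$
converges uniformly in $s\in[-2,3]$ to the function equal to
$(1+s)^2(2-s)/3$ on $[-1,2]$ and to zero elsewhere. The center of
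mass of this function is $s=4/5$. Hence
$$
\int i\sin(t/2)=\Bigl(\frac85+o(1)\Bigr)\sqrt b\int i .
$$
By (\ref{unit}), $\int\varphi e^{-jt/2}=Z\int ie^{-jt/2}$, where
$$
Z=\frac j2+\frac1{j/2+\delta}=-\frac{3j}2+O(\delta).
$$
Taking real parts, we obtain
$\int\varphi\cos(t/2)=(-12/5+o(1))\sqrt b\int i<0$. The lemma is
proved.

\medskip
Fix such a $\delta$, and let $-2\kappa$ be the mean in
Lemma~\ref{L4}. Put
$$
W(s)=2\beta k\left[\frac{s+\beta}{(s+\beta)^2+1/4}-\frac1{s+1}\right],
\qquad\psi=\frac{1+W(0)}2 .
$$
We shall choose $k$ large, then $\beta$ small, and then $T$ small.
The function $K=(s^2+\delta s+1)W$ is proper, stable and of order
three. The first fraction is positive real, so
$\re W(j\omega)\ge-2\beta k>-\min\{1,\theta\}$ for small $\beta$.
Lemma~\ref{L2} with $q=0$ gives an operating mode with
$\sigma^0=1/2+O(T)$. The number $L_1=\max|CAx^0|$ stays bounded as
$T\to0$.

By the strict KYP lemma there is $H\succ0$, independent of $T$, with
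$$
2y^\top H(Ay+Bv)+vCy-v^2\le-c(|y|^2+v^2).
$$
Take $\varepsilon=\nu=T$. The right side of (\ref{lmi}) minus the
left side is at least
$$
c(|y|^2+v^2)+3u^2/T-2|HAB|\,|y|\,|u|-O(T)(|y|^2+u^2+v^2).
$$
So (\ref{lmi}) holds for small $T$.

Now we find a solution of the diode model that does not tend to the
mode. For $t<0$ put $\varphi=1/2+b_0\cos(t/2)$, where
$b_0\in(0,1/2)$ is so small that the periodic current of the linear
stage is positive. Start at $x(0)=\int_0^\infty e^{As}B\varphi(-s)\,ds$.
By Lemma~\ref{L1}, $x_p$ and $\varphi$ are bounded independently of
$k,\beta,T$. Define
$$
a(t)=-2\beta k\int_{-\infty}^te^{-\beta(t-s)}e^{-js/2}\varphi(s)\,ds .
$$
For fixed $k$ the function $a$ is bounded uniformly in $\beta$ and
$T$. Also $a(0)=-kb_0+O(\beta)$ and
\begin{equation}\label{amp}
\dot a=-\beta\bigl(a+2k\varphi e^{-jt/2}\bigr),\qquad
\sigma=\tfrac12+\re\bigl(ae^{jt/2}\bigr)+O(\beta).
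\end{equation}
Choose $k>\max\{1/b_0,1/\kappa\}$.

Consider solutions of the stage that obey the above bound on $x_p$
and have an input $(1+\cos(t/2+\chi))/2$, with any phase $\chi$. By
Lemma~\ref{L1}(iii) they approach a shift of the periodic solution
uniformly. Since $\varphi=di/dt+U$, integration by parts gives $t_*$
such that the mean of $\varphi\cos(t/2+\chi)$ over $[0,t_*]$ is at
most $-\kappa$ for all of them.

Suppose that $a(t)=\frac12e^{j\chi}$ at some time $t\ge0$. By
(\ref{amp}), on $[t,t+t_*]$ we have
$\sigma(s)=(1+\cos(s/2+\chi))/2+O(\beta)$. By (\ref{duty}) the
difference $f-(1+\cos(s/2+\chi))/2$ tends weak$^*$ to zero on this
window as $\beta,T\to0$. Lemma~\ref{L1}(ii) then shows that, for
small $\beta$ and $T$, the mean of $\varphi\cos(s/2+\chi)$ over the
window is at most $-\kappa/2$, uniformly in $t$ and $\chi$.
Integrating (\ref{amp}) gives
$$
|a(t+t_*)|\ge\re\bigl(e^{-j\chi}a(t+t_*)\bigr)
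\ge\tfrac12+\beta t_*\bigl(k\kappa-\tfrac12-O(\beta)\bigr)>\tfrac12 .
$$
The closed set $\{t\ge0:|a(t)|\ge1/2\}$ contains zero, and we have
shown that it has no largest element. So it is unbounded. By
(\ref{amp}), $\limsup\sigma\ge1-O(\beta)>3/4$. Since
$\sigma^0=1/2+O(T)$, the solution does not tend to the mode.

\medskip
\textbf{Proof of Theorem~\ref{T5}:}
We follow the averaging argument of \cite{GC98,Chu06}. Only the
treatment of $\lambda$ is new. Let
$r_\tau(s)=\min\{s,\tau\}-s\tau/T\ge0$. For $t=nT+s$, $0\le s<T$, put
$$
v(t)=v_n=\frac{\tau_n-\tau^0}T,\qquad
u(t)=r_{\tau_n}(s)-r_{\tau^0}(s),\qquad y=x-x^0-Bu .
$$
The function $u$ is continuous and vanishes at the times $nT$. With
$\sigma_d=\sigma-\sigma^0$ we have
$$
\dot y=Ay+Bv+ABu+B\lambda,\qquad\sigma_d=Cy,\qquad
\dot\sigma_d=CAy+CABu .
$$

Integrals below are over the $n$th period. Since
$u=\int_{\tau^0}^{\tau_n}({\bf1}_{s>\tau}-s/T)\,d\tau$, we have
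$|u|\le T|v|$ and, by Minkowski's inequality,
$\int u^2\le(T^2/3)\int v^2$. Let $t_n=nT+\tau_n$. From (\ref{duty})
and $|\sigma^0(t_n)-\tau^0/T|\le TL_1|v_n|$ we get
$v_n\sigma_d(t_n)\ge(1-TL_1)v_n^2$. Wirtinger's inequality gives
$\int(\sigma_d-\sigma_d(t_n))^2\le(4T^2/\pi^2)\int\dot\sigma_d^2$.
Hence
$$
\int\bigl[(1-TL_1)v^2-v\sigma_d\bigr]
\le\int v\,(\sigma_d(t_n)-\sigma_d)
\le\varepsilon\int v^2+\frac{T^2}{\pi^2\varepsilon}\int\dot\sigma_d^2 .
$$
Thus $\int F(y,u,v)\le0$ over every period.

For $V=y^\top Hy$, inequality (\ref{lmi}) gives
\begin{equation}\label{dV}
\dot V\le F(y,u,v)-c(|y|^2+v^2)+2\lambda B^\top Hy .
\end{equation}
Where $\lambda>0$ we have $i=0$, and the current component of $y$
equals $-J(s)-r_{\tau_n}(s)\le-J(s)$. Its voltage component is
$U-U^0$. So there
$$
B^\top Hy\le-\bigl(h_1J-h_2U^0\bigr)-h_2U .
$$
The bracket has a positive minimum by (\ref{extra}), and
$\liminf U\ge0$ because $\dot U\ge-\delta U$. Hence the last term of
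(\ref{dV}) is nonpositive from some time on. Summing over periods, we
see that $y$ and $v$ are square integrable. Then $v\to0$ and
$u\to0$. As $\dot y$ is bounded, $y\to0$ as well, and so
$x-x^0\to0$.

In the CCM model (\ref{dV}) gives $V(nT)\le V(0)$ and
$cTv_n^2\le V(0)$ for all $n$. This implies Lyapunov stability in
that model, and therefore in the diode model.

\section{Conclusion}

For the stages considered, global stability of the CCM model carries
over to the converter with a diode, for all stable linear voltage
controllers, exactly when the input admittance has a nonnegative
impulse response. For the basic stage this means that the filter is
not underdamped. Fast switching does not relax the condition. An
underdamped basic stage can still be certified, controller by
controller, with the LMI of \cite{Chu06} and the constraints
(\ref{extra}). We have not determined the least quality factor at
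which the LMI alone can fail.

\begin{thebibliography}{99}\small

\bibitem{AJKM07} S.~Alm\'er, U.~J\"onsson, C.-Y.~Kao, J.~Mari.
Stability analysis of a class of PWM systems. \emph{IEEE Trans.
Automat. Control} 52, 2007.

\bibitem{Bre73} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et
semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem{CHSS03} M.~K.~Camlibel, W.~P.~M.~H.~Heemels,
A.~J.~van~der~Schaft, J.~M.~Schumacher. Switched networks and
complementarity. \emph{IEEE Trans. Circuits Syst.~I} 50, 2003.

\bibitem{Chu06} A.~N.~Churilov. An LMI approach to stability analysis
of PWM DC-DC buck converters. arXiv:math/0610664, 2006.

\bibitem{CA22} X.~Cui, A.-T.~Avestruz. Large-signal stability
guarantees for cycle-by-cycle controlled DC-DC converters.
arXiv:2205.10155, 2022.

\bibitem{Eri99} R.~W.~Erickson, D.~Maksimovi\'c. \emph{Fundamentals
of Power Electronics}, 2nd ed. Kluwer, 2001.

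\bibitem{Fan12a} C.-C.~Fang. Discrete-time poles and dynamics of
discontinuous mode boost and buck converters under various control
schemes. arXiv:1211.4415, 2012.

\bibitem{Fan12b} C.-C.~Fang. Unified model of voltage/current mode
control to predict saddle-node bifurcation. arXiv:1202.4533, 2012.

\bibitem{GC98} A.~Kh.~Gelig, A.~N.~Churilov. \emph{Stability and
Oscillations of Nonlinear Pulse-Modulated Systems}. Birkh\"auser,
1998.

\bibitem{KBBL90} P.~T.~Krein, J.~Bentsman, R.~M.~Bass,
B.~C.~Lesieutre. On the use of averaging for the analysis of power
electronic systems. \emph{IEEE Trans. Power Electron.} 5, 1990.

\bibitem{LW08} R.~I.~Leine, N.~van~de~Wouw. \emph{Stability and
Convergence of Mechanical Systems with Unilateral Constraints}.
Springer, 2008.

\bibitem{Ran96} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma.
\emph{Systems Control Lett.} 28, 1996.

\bibitem{Tse03} C.~K.~Tse. \emph{Complex Behavior of Switching Power
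Converters}. CRC Press, 2003.

\bibitem{Tsy84} Ya.~Z.~Tsypkin. \emph{Relay Control Systems}.
Cambridge University Press, 1984.

\bibitem{VICF09} F.~Vasca, L.~Iannelli, M.~K.~Camlibel, R.~Frasca. A
new perspective for modeling power electronics converters:
complementarity framework. \emph{IEEE Trans. Power Electron.} 24,
2009.

\bibitem{YLG04} V.~A.~Yakubovich, G.~A.~Leonov, A.~Kh.~Gelig.
\emph{Stability of Stationary Sets in Control Systems with
Discontinuous Nonlinearities}. World Scientific, 2004.

\end{thebibliography}

\end{document}
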